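# Online Learning with Budgeted Knowledge Gradients: The Optimal Approximation Ratio for Bayesian Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knowledge gradient (KG) policies are tractable substitutes for the Bayes-optimal policy. We determine how good a tractable substitute can be. For an arbitrary prior on $M$ models, with arbitrary correlations and side observations, we construct a polynomial-time policy, budgeted knowledge gradient (BKG), that is not told the time horizon. Its Bayesian regret at every horizon $T$ is $O\big(\ln(MT)\,R_T^*+\sqrt{T\ln(MT)}\big)$, where $R_T^*$ is the regret of the Bayes-optimal policy for that prior and horizon. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the logarithmic factor is optimal up to a constant, and the exponent $1/2$ in the additive term cannot be lowered. BKG regularizes KG with sampling budgets that are quadratic in the belief and are found by online convex optimization.

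**Keywords:** Knowledge Gradient · Online Learning · Regret Analysis · Approximation Algorithms

## 1 Introduction

This paper studies an agent that repeatedly picks one of finitely many actions, observes an outcome, and collects a bounded reward. The agent has a prior on how the outcomes are generated. If only its final recommendation is scored, it faces a ranking and selection (R&S) problem. If all rewards are scored, it faces an online learning problem. In both cases the optimal policy solves a dynamic program over beliefs, which is usually intractable.

KG replaces this program by a one-step lookahead. It was developed for R&S [9], and was extended to online learning with a known horizon (OKG) [22] and to nonlinear models with discrete priors [15]. Lee and Powell [17] regularized KG to remove the need for the horizon, and proved an $O(\sqrt{KT\ln(KT)})$ regret bound for $K$ independent Gaussian arms.

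Such a bound does not say how much is lost by not solving the dynamic program. Structure in the prior can make the optimal regret much smaller than $\sqrt{KT}$, and OKG, Thompson sampling and upper confidence bound (UCB) methods can all miss this structure [21]. Comparisons with the Bayes-optimal policy are known for the reward of independent arms [13] and for the number of mistakes [23]. General structured problems have been treated asymptotically [3, 12], and in the minimax sense through the decision-estimation coefficient [7, 8]. The closest approximation results concern identifying one of $M$ hypotheses at known test costs. There the ratio is $O(\ln M)$ without noise [14], and $O(s^{-1}\ln M\ln(M/\delta))$ with noise, where $s$ is a separation parameter and $\delta$ is the error probability [11]. We know of no published counterpart for regret under general priors, where the cost of an action is itself unknown and full identification may be wasteful.

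Our contributions are as follows. We present BKG and prove that its regret is within a factor $O(\ln(MT))$ of optimal, up to an additive $O(\sqrt{T\ln(MT)})$, for every finite prior and at all horizons (Theorem 1). We derive a guarantee that holds model by model (Corollary 1). We prove that both the factor and the exponent of the additive term are optimal for polynomial-time policies (Theorem 2). Finally, we show that information-directed sampling misses this guarantee by a polynomial factor (Proposition 1).

## 2 Problem Setting

An instance consists of a finite action set $\mathcal X$, a finite outcome set $\mathcal Y$, a reward function $r(x,y)\in[0,1]$, a set $\Theta$ of $M\ge2$ models, and a prior $w_1$ on $\Theta$. Model $\theta$ specifies an outcome distribution $P_\theta^x$ for each action $x$. All of these are listed explicitly, with rational entries.

The true model $\theta^*$ is drawn from $w_1$. In round $t$ the agent chooses $x_t$, observes a fresh outcome $Y_t\sim P_{\theta^*}^{x_t}$, and earns $r(x_t,Y_t)$. Let $\mu_\theta(x)$ be the mean reward and $\Delta_\theta(x):=\max_{x'}\mu_\theta(x')-\mu_\theta(x)$. The Bayesian regret of a policy $\pi$ and the optimal regret are
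$$R_T(\pi):=\mathbb E\sum_{t=1}^T\Delta_{\theta^*}(x_t),\qquad R_T^*:=\min_\pi R_T(\pi).$$
A randomized policy runs in *polynomial time* if it computes its first $t$ actions in time polynomial in $t$ and the length of the instance.

The belief state $w_t$ is the posterior before round $t$. For a belief $w$, write $\mathbb E_w$ for expectation over $\theta\sim w$, and define
$$m_x(w):=\mathbb E_w\mu_\theta(x),\quad d_x(w):=\mathbb E_w|\mu_\theta(x)-m_x(w)|,\quad c_x(w):=\mathbb E_w\Delta_\theta(x).$$
The objective of R&S is the opportunity cost $U(w):=\min_xc_x(w)$. The knowledge gradient is its expected one-step decrease:
$$\nu_t^{KG,x}:=U(w_t)-\mathbb E[U(w_{t+1})\mid w_t,\ x_t=x].$$

We write $h(P,Q):=1-\sum_y\sqrt{P(y)Q(y)}$ for the squared Hellinger distance. It is convex in each argument, $\sqrt h$ is a metric, and total variation is at most $\sqrt{2h}$.

## 3 Online Learning with Budgeted KG

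We first describe BKG for a planning horizon $H$. Set
$$\Lambda_H:=\lceil\ln(2MH)\rceil,\qquad \Gamma:=2^{25}\Lambda_H,\qquad D:=32\Gamma.$$
If $H\le2D$, every policy has regret at most $\sqrt{2DH}$, so we assume $H>2D$. Stage $j=0,\dots,J$ lasts $2\ell_j$ rounds, where $n_j:=2^j$ and $\ell_j:=Dn_j$. The index $J$ is the least one for which the stages cover $H$ rounds. Then $Dn_J\le H$, and the stages last at most $4H$ rounds in total.

For a belief $w$ and an action $b$, the *tilted belief* is
$$w^b(\theta):=w(\theta)\Delta_\theta(b)/c_b(w),$$
with $w^b:=w$ if $c_b(w)=0$. It weights each model by its contribution to the regret of $b$. The *price* $\lambda_x(w)$ of an action is $1/H$ plus a median of $\Delta_\theta(x)$ under $w$.

The parameter of BKG is a collection $z=(A_x,B_{j,x})_{x\in\mathcal X,\,j\le J}$ of $M\times M$ tables with entries in $[0,2H]$. Viewing beliefs as vectors, we define the *quota* of action $x$ as
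$$y_x(z;j,w,b):=\min\left\{(w^b)^\top B_{j,x}\,w^b,\ \frac{w^\top A_x\,w}{\lambda_x(w)}\right\}.\tag{1}$$
The first term budgets the time spent on $x$, and the second budgets the regret spent on $x$.

**Algorithm 1** BKG with planning horizon $H$ and tables $z$

1. Set $N_x\leftarrow0$ for all $x$. Update the belief after every round.
2. For each stage $j=0,\dots,J$:
   1. Let $b_j$ minimize $c_x(w_t)$. Play $b_j$ for $\ell_j$ rounds. Set $\tau_j\leftarrow\infty$.
   2. In each of the next $\ell_j$ rounds $t$, compute the deficits $e_x\leftarrow(\Gamma y_x(z;j,w_t,b_j)-N_x)_+$.
      - If $\sum_xe_x<1$, set $\tau_j\leftarrow t$ and play $b_j$ for the rest of the stage.
      - Otherwise *explore*. Among probability vectors $p_t\le e$, take one that maximizes $\sum_xp_t(x)\nu_t^{KG,x}$. Play $x_t\sim p_t$, and set $N_x\leftarrow N_x+p_t(x)$ for all $x$.

Each stage acts as an R&S problem. The counts $N_x$ are never reset, so samples that are useful in several stages are paid for only once.

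The full BKG policy adds two steps, both specified in appendix A.6. It trains $z$ on simulated runs, using the loss in section 4.3. It also restarts with new planning horizons, chosen so that the permitted regret doubles.

**Theorem 1.** *BKG runs in polynomial time and is not given the horizon. There is a universal constant $C$ such that, for every instance and every $T\ge1$,*
$$R_T(\mathrm{BKG})\le C\Big(\Lambda_T\,R^*_{\lceil T/\Lambda_T\rceil}+\sqrt{\Lambda_TT}\Big)\le C\Big(\Lambda_TR_T^*+\sqrt{\Lambda_TT}\Big).$$

The proof has three steps. First, we show that the Bayes-optimal policy induces tables $z^*$ whose budgets are small along any sequence of posteriors. Second, we show that at any belief, either the quotas of $z^*$ are informative or the optimal policy knows little more than the agent. Third, we combine these facts into a convex loss, which lets us compete with $z^*$ without computing it. Training on the learner's own trajectories is the idea of DAgger [19]. Tracking sample counts indexed by models is familiar from [3, 12]. The recursion over doubling time scales is modeled on minimum latency arguments such as [16].

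**Corollary 1.** *Let $T$ and $\beta:\Theta\to[0,T]$ be given. Suppose some policy has expected regret at most $\beta(\theta)$ over $T$ rounds under every model $\theta$. Then a polynomial-time policy has expected regret $O\big(\Lambda_T(\beta(\theta)+\sqrt T)\big)$ under every $\theta$.*

Both results are proved in appendix A.6.

## 4 Theoretical Analysis

### 4.1 Budgets Induced by the Optimal Policy

Let $\pi^*$ be Bayes-optimal for the horizon $2n_J\le2H/D$, extended arbitrarily to histories of probability zero. Put $R^\circ:=R^*_{2n_J}$. When $\pi^*$ is run under model $\theta$, let $X_{j,x}(\theta)$ be its expected number of plays of $x$ in the first $2n_j$ rounds. Let $\varepsilon_j(\theta)$ be its expected regret per round over rounds $n_j+1,\dots,2n_j$. Then
$$\sum_xX_{j,x}(\theta)=2n_j,\qquad\sum_jn_j\,\mathbb E\,\varepsilon_j(\theta^*)\le R^\circ.\tag{2}$$

**Definition 1.** *With $F_x(\theta):=(\Delta_\theta(x)+1/H)X_{J,x}(\theta)$, the induced tables $z^*$ are*
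$$A^*_x(\theta,\theta'):=\min\{F_x(\theta),F_x(\theta')\},\qquad B^*_{j,x}(\theta,\theta'):=\min\{X_{j,x}(\theta),X_{j,x}(\theta')\}.$$

An induced budget is thus the amount on which two independent posterior samples agree. The agent pays for the running maximum of its budget. With a single sample, that maximum could cost an extra logarithmic factor. With two samples it costs a factor of two.

**Lemma 1.** *Let $(v_t)$ be a martingale of distributions on $\Theta$ started at $v$, and let $F\ge0$. Then*
$$\mathbb E\max_t\sum_{\theta,\theta'}v_t(\theta)v_t(\theta')\min\{F(\theta),F(\theta')\}\le2\,\mathbb E_vF.$$

The proof is in appendix A.2.

### 4.2 Information Carried by the Quotas

**Definition 2.** *Given a triple $(j,w,b)$, let $\bar w:=(w+w^b)/2$. The disagreement at $x$, the information in the quotas, and the excess opportunity cost are*
$$I_x:=\mathbb E_{\theta,\theta'\sim\bar w}\,h(P^x_\theta,P^x_{\theta'}),\qquad \mathcal I(z):=\sum_xy_x(z;j,w,b)\,I_x,$$
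$$W:=\Big(U(w)-\tfrac18c_b(w)-2d_b(w)-2n_j^{-1/2}\Big)_+,$$
*where $\theta$ and $\theta'$ are independent.*

Fix $\delta:=2^{-20}$. The next lemma holds at every belief, however it was reached.

**Lemma 2.** *For every $(j,w,b)$, either $\mathcal I(z^*)\ge\delta$ or $W\le32\,\mathbb E_w\varepsilon_j(\theta)$.*

In contrast, quotas that the agent has already filled carry little information. When $\tau_j<\infty$, write $\mathcal I_j$ and $W_j$ for the quantities in Definition 2 at $(j,w_{\tau_j},b_j)$.

**Lemma 3.** *Run Algorithm 1 with any $z$. With probability at least $1-1/H$, every stage with $\tau_j<\infty$ and $W_j>0$ satisfies $\mathcal I_j(z)\le\delta/2$.*

The proofs are in appendices A.3 and A.4.

### 4.3 A Convex Loss for the Tables

Let $\omega$ be the record of a simulated run of all stages, including $\theta^*$. We hold this record fixed and use it to score any tables $z'$.

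**Definition 3.** *The loss of $z'$ on $\omega$ is $f_\omega(z'):=a(z')+\sum_j\big(g_j(z')+k_j(z')\big)$, where*
$$a(z'):=\Gamma\sum_x\max_t\,w_t^\top A'_xw_t,$$
$$g_j(z'):=\Gamma\,\Delta_{\theta^*}(b_j)\sum_x\max_{t\text{ in stage }j}(w_t^{b_j})^\top B'_{j,x}w_t^{b_j},$$
$$k_j(z'):=2\ell_jW_j\big(1-\mathcal I_j(z')/\delta\big)_+\quad\text{if }\tau_j<\infty,\qquad k_j(z'):=0\quad\text{otherwise}.$$

The terms $a$ and $g_j$ are nonnegative combinations of maxima of linear functions. The quotas (1) are concave in the tables, so $k_j$ is convex. Hence $f_\omega$ is convex.

**Lemma 4.** *For every $z$, if $\omega$ is generated by Algorithm 1 with tables $z$, then the regret of that algorithm satisfies*
$$R_H\le16\,\mathbb E\big[f_\omega(z)-f_\omega(z^*)\big]+O\big(DR^\circ+\sqrt{DH}\big).$$

The proof is in appendix A.5. Online gradient descent makes the first term small on average, which leads to Theorem 1.

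## 5 Optimality of the Guarantee

### 5.1 BKG Compared to All Polynomial-Time Policies

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The following hold even for policies that are told $T$.*

*(a) There is $c>0$ such that no polynomial-time policy satisfies $R_T\le c\ln(MT)\,(R_T^*+\sqrt T)$ on all instances.*

*(b) For every $\epsilon\in(0,1/2)$, no polynomial-time policy satisfies $R_T\le2^{(\ln MT)^{1-\epsilon}}(R_T^*+T^{1/2-\epsilon})$ on all Bernoulli bandit instances.*

Together with Theorem 1, this shows that the best ratio against $R_T^*+\sqrt T$ is $\Theta(\ln(MT))$ in the worst case. Against $R_T^*+T^{1/2-\epsilon}$, no polylogarithmic ratio is possible. The proof is in appendix A.7.

### 5.2 BKG Compared to Information-Directed Sampling

Information-directed sampling (IDS) [21] was designed to repair the failures of KG, Thompson sampling and UCB. It plays a distribution $p$ that minimizes $(\sum_xp_xc_x)^2/\sum_xp_x\iota_x$. Here $\iota_x$ is the mutual information between the outcome of $x$ and either the optimal action or the model.

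**Proposition 1.** *For every large $T$ there is an instance with $M=2(T+1)$ and $R_T^*=O(\sqrt T)$ on which both versions of IDS have regret $\Omega(T^{3/4}/\ln T)$.*

On this instance BKG has regret $O(\sqrt T\ln T)$. The proof is in appendix A.8.

## 6 Discussion

The guarantee comes from the budgets. KG sets the order in which the deficits are filled, and the proof works for any order. The analysis therefore shows that a polynomial number of learned coefficients can regularize any myopic rule so that it attains the optimal approximation ratio.

The result has limits. The constants are very large and training is expensive, so we make no claim about practical performance and report no experiments. The prior must be listed explicitly. Discretizing a continuous prior turns $\ln M$ into a metric entropy, so Theorem 1 does not replace bounds tailored to independent Gaussian beliefs, such as that of [17]. Finally, the hard instances in Theorem 2(a) have $T$ polynomial in $M$. We do not know whether $\ln(MT)$ can be replaced by $\ln M$ at much longer horizons.

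## 7 Conclusion

We have shown that KG with learned quadratic budgets approximates the Bayes-optimal regret within a logarithmic factor, up to an additive $O(\sqrt{T\ln(MT)})$. This holds for every finite prior and without knowledge of the horizon. Under a standard complexity assumption, neither the order of the factor nor the exponent of the additive term can be improved.

## References

1. Carr, R.D., Doddi, S., Konjevod, G., Marathe, M.: On the red-blue set cover problem. SODA (2000)
2. Chlamtáč, E., Makarychev, Y., Vakilian, A.: Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213 (2023)
3. Combes, R., Magureanu, S., Proutière, A.: Minimal exploration in structured stochastic bandits. NeurIPS (2017)
4. Cover, T.M., Thomas, J.A.: Elements of Information Theory. Wiley (2006)
5. Dinur, I., Safra, S.: On the hardness of approximating label-cover. Inf. Process. Lett. **89** (2004)
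6. Durrett, R.: Probability: Theory and Examples. Cambridge University Press (2019)
7. Foster, D.J., Golowich, N., Han, Y.: Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT (2023)
8. Foster, D.J., Kakade, S.M., Qian, J., Rakhlin, A.: The statistical complexity of interactive decision making. arXiv:2112.13487 (2021)
9. Frazier, P.I., Powell, W.B., Dayanik, S.: A knowledge-gradient policy for sequential information collection. SIAM J. Control Optim. **47** (2008)
10. Freund, Y., Schapire, R.E.: A decision-theoretic generalization of on-line learning and an application to boosting. J. Comput. Syst. Sci. **55** (1997)
11. Gan, K., Jia, S., Li, A.A.: Greedy approximation algorithms for active sequential hypothesis testing. NeurIPS (2021)
12. Graves, T.L., Lai, T.L.: Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim. **35** (1997)
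13. Guha, S., Munagala, K.: Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525 (2013)
14. Gupta, A., Nagarajan, V., Ravi, R.: Approximation algorithms for optimal decision trees and adaptive TSP problems. Math. Oper. Res. **42** (2017)
15. Han, W., Powell, W.B.: Optimal online learning for nonlinear belief models using discrete priors. Oper. Res. **68** (2020)
16. Im, S., Nagarajan, V., van der Zwaan, R.: Minimum latency submodular cover. ACM Trans. Algorithms **13** (2016)
17. Lee, D., Powell, W.B.: Online learning with regularized knowledge gradients. PAKDD (2022)
18. Raz, R., Safra, S.: A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. STOC (1997)
19. Ross, S., Gordon, G.J., Bagnell, J.A.: A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS (2011)
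20. Russo, D., Van Roy, B.: An information-theoretic analysis of Thompson sampling. J. Mach. Learn. Res. **17** (2016)
21. Russo, D., Van Roy, B.: Learning to optimize via information-directed sampling. Oper. Res. **66** (2018)
22. Ryzhov, I.O., Powell, W.B., Frazier, P.I.: The knowledge gradient algorithm for a general class of online learning problems. Oper. Res. **60** (2012)
23. Sellke, M., Valiant, G.: Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389 (2026)
24. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. ICML (2003)

## A Proofs

We use Ville's inequality [6]: a nonnegative supermartingale started at $v$ reaches a level $u$ with probability at most $v/u$.

### A.1 A Change of Measure

Run a policy with outcomes drawn from reference distributions $Q^x$, and call the resulting law $\mathbb Q$. For $P^x\ll Q^x$, put
$$Z_s:=\prod_{i\le s}\sqrt{P^{x_i}(Y_i)/Q^{x_i}(Y_i)}.$$
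Then $Z_s^2$ is the likelihood ratio of the history that consists of the first $s$ rounds and the next action.

**Lemma 5.** *Let $\sigma$ be a bounded random time such that the event $\{\sigma\ge s\}$ is determined before $Y_s$ is drawn. Then*
$$\mathbb Q\Big(\min_{s\le\sigma}Z_s<\tfrac12\Big)\le8\,\mathbb E_{\mathbb Q}\sum_{s\le\sigma}h(P^{x_s},Q^{x_s}).$$

*Proof.* Let $\phi(u):=(1-u)_+^2$. Given the past and the action, the next factor $\xi$ of $Z$ satisfies $\mathbb E\xi=1-h$ and $\mathbb E\xi^2=1$. For $0\le u\le1$,
$$\mathbb E\phi(u\xi)\le\mathbb E(1-u\xi)^2=\phi(u)+2uh.$$
For $u>1$, we have $\mathbb E\phi(u\xi)\le\mathbb E(1-\xi)^2=2h$. So each round raises $\phi(Z)$ by at most $2h$ in conditional expectation. Stop at $\sigma$ or when $Z$ first drops below $1/2$, whichever comes first. If $Z$ has dropped below $1/2$, then $\phi(Z)>1/4$. Markov's inequality finishes the proof. ∎

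### A.2 Proof of Lemma 1

The double sum equals $\int_0^\infty v_t(F>s)^2\,ds$. For each $s$, the process $v_t(F>s)$ is a martingale in $[0,1]$. Ville's inequality gives
$$\mathbb E\max_tv_t(F>s)^2\le\int_0^12u\cdot\frac{v(F>s)}{u}\,du=2v(F>s).$$
Integrate over $s$. ∎

### A.3 Proof of Lemma 2

Write $n=n_j$ and suppress the argument $w$. We may assume $W>0$, so that $0<U\le c_b<8U$.

Following the lower bound method of [7, 8], we run $\pi^*$ against a mixture. It starts from the empty history and runs for $2n$ rounds, with outcomes drawn from $Q^x:=\mathbb E_{\bar w}P_\theta^x$. By convexity, $\mathbb E_{\bar w}h(P^x_\theta,Q^x)\le I_x$.

Put $\eta:=2^{-11}$, and let $\sigma$ be the largest $s\in\{0,\dots,2n\}$ with $\sum_{i\le s}I_{x_i}<\eta$. For $\theta$ in the support of $\bar w$, define $Z_s(\theta)$ as in A.1 with $P=P_\theta$. Define the random set
$$\mathcal B:=\{\theta:\ Z_s(\theta)<1/2\text{ for some }s\le\sigma\}.$$
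Lemma 5 gives $\mathbb E_{\mathbb Q}\bar w(\mathcal B)\le8\eta$. Hence the event $\mathcal G:=\{\bar w(\mathcal B)\le1/64\}$ has probability at least $3/4$. On $\mathcal G$, both $w(\mathcal B)$ and $w^b(\mathcal B)$ are at most $1/32$. By change of measure, for every $s\le2n$,
$$\mathbb P_\theta(x_s=x)\ge\tfrac14\,\mathbb Q(x_s=x,\ s\le\sigma+1,\ \theta\notin\mathcal B).\tag{3}$$

*Case 1: $\mathbb Q(\sigma<2n)\ge1/2$.* Let $L_x$ count the plays of $x$ in rounds $s\le\min\{\sigma+1,2n\}$, and put $v_x:=\mathbb E_{\mathbb Q}[L_x;\mathcal G]$. When $\sigma<2n$ we have $\sum_xL_xI_x\ge\eta$. Therefore $\sum_xv_xI_x\ge\eta/4$.

Summing (3) over $s$ gives
$$X_{j,x}(\theta)\ge\tfrac14\big(v_x-\mathbb E_{\mathbb Q}[L_x;\mathcal G,\theta\in\mathcal B]\big).$$
The subtracted term has mean at most $v_x/32$ under both $w$ and $w^b$. By Markov's inequality, $X_{j,x}(\theta)\ge v_x/8$ with probability at least $15/16$ under each of them.

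Also, $\Delta_\theta(x)+1/H\ge\lambda_x$ with $w$-probability at least $1/2$. Since $X_{J,x}\ge X_{j,x}$, it follows that $F_x(\theta)\ge\lambda_xv_x/8$ with $w$-probability at least $1/4$.

At $z^*$, both terms in (1) are therefore at least $(1/4)^2v_x/8=v_x/128$. Hence $\mathcal I(z^*)\ge\eta/512=\delta$.

*Case 2: $\mathbb Q(\sigma<2n)<1/2$.* The event $\mathcal G':=\mathcal G\cap\{\sigma=2n\}$ has probability at least $1/4$. For every action $x$,
$$\Delta_\theta(x)=\Delta_\theta(b)+(m_b-m_x)+(\mu_\theta(b)-m_b)+(m_x-\mu_\theta(x)).\tag{4}$$
We have $m_b-m_x\le c_x$ and $c_b<8c_x$. So on $\mathcal G'$,
$$\mathbb E_w[\Delta_\theta(x);\theta\in\mathcal B]\le c_b\,w^b(\mathcal B)+c_x\,w(\mathcal B)+d_b+d_x\le\tfrac9{32}c_x+d_b+d_x.$$
Subtracting this from $c_x$ gives $\mathbb E_w[\Delta_\theta(x);\theta\notin\mathcal B]\ge U/2-d_b-d_x$.

Since $w\le2\bar w$, we have $d_x\le\mathbb E_{\theta,\theta'\sim w}|\mu_\theta(x)-\mu_{\theta'}(x)|\le\sqrt{8I_x}$. On $\mathcal G'$, Cauchy–Schwarz then gives $\sum_{s=n+1}^{2n}d_{x_s}\le\sqrt{8n\eta}\le\sqrt n$. By (3),
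$$n\,\mathbb E_w\varepsilon_j(\theta)\ge\tfrac14\,\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal G'}\sum_{s=n+1}^{2n}\mathbb E_w[\Delta_\theta(x_s);\theta\notin\mathcal B]\Big]\ge\frac n{16}\Big(\frac U2-d_b-n^{-1/2}\Big)\ge\frac{nW}{32}.$$
∎

### A.4 Proof of Lemma 3

Let $Z_t(\theta)^2$ be the likelihood ratio of $\theta$ to $\theta^*$ for the data seen before round $t$. Using the counts before round $t$, put
$$G_t(\theta):=\sum_xN_x\,h(P_\theta^x,P_{\theta^*}^x).$$
Condition on $\theta^*$. An exploring round multiplies $Z_t(\theta)$ by a factor with conditional mean $1-\sum_xp_t(x)h(P^x_\theta,P^x_{\theta^*})$. Any other round multiplies it by a factor with conditional mean at most one. So $Z_t(\theta)e^{G_t(\theta)}$ is a nonnegative supermartingale started at one.

By Ville's inequality and a union bound, all of these processes stay below $2MH$ with probability at least $1-1/(2H)$. Also, $w_1(\theta^*)\ge1/(2MH)$ with probability at least $1-1/(2H)$. On both events, Bayes' rule gives
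$$w_t(\theta)\le(2MH)^3\,w_1(\theta)\,e^{-2G_t(\theta)}\qquad\text{for all }t,\theta.$$

Take $t=\tau_j$ with $W_j>0$. Then $c_{b_j}(w_t)\ge U(w_t)>1/H$, so $\bar w\le Hw_t$. Jensen's inequality gives
$$\mathbb E_{\bar w}G_t(\theta)\le\tfrac12\ln\mathbb E_{\bar w}e^{2G_t(\theta)}\le\tfrac12\ln\big(H(2MH)^3\big)\le2\Lambda_H.$$
The triangle inequality for $\sqrt h$ yields $\sum_xN_xI_x\le4\,\mathbb E_{\bar w}G_t(\theta)\le8\Lambda_H$. At time $\tau_j$ the deficits sum to less than one, and $I_x\le1$. Hence
$$\Gamma\,\mathcal I_j(z)\le8\Lambda_H+1\le\Gamma\delta/2.$$
∎

### A.5 Proof of Lemma 4

Let $u_j:=\mathbb E\Delta_{\theta^*}(b_j)$. This is the expected opportunity cost at the start of stage $j$. Let $u_{J+1}$ be the expected opportunity cost after the last stage, and put $S:=\sum_{j\le J}\ell_ju_j$.

Let $\hat\mu$ be the average reward in the first half of stage $j$. At any stopping time $t$ in the second half, $d_{b_j}(w_t)^2$ is at most the conditional expectation of $(\mu_{\theta^*}(b_j)-\hat\mu)^2$. Therefore
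$$\mathbb E\,d_{b_j}(w_t)\le\tfrac12\ell_j^{-1/2},\qquad\mathbb E\,c_{b_j}(w_t)=u_j.\tag{5}$$

*Step 1: bounding the regret by $S$ and $a(z)$.* The rounds that do not explore cost at most $2S$. The exploring rounds cost $\mathbb E\sum_xN_x\Delta_{\theta^*}(x)$, where $N_x$ now denotes the final count.

Fix $x$ with $N_x>0$, and let $a_x:=\Gamma\max_tw_t^\top A_xw_t$. Whenever $p_t(x)>0$, the updated count is at most $a_x/\lambda_x(w_t)$. The rounds in which the updated count exceeds $N_x/2$ contribute at least $N_x/2$ to that count. In those rounds $\lambda_x(w_t)\le2a_x/N_x$. Hence
$$N_x\Delta_{\theta^*}(x)\le2a_x+2\sum_tp_t(x)\big(\Delta_{\theta^*}(x)-\lambda_x(w_t)\big)_+.$$
A median minimizes expected absolute deviation. So (4) gives, for any $b$,
$$\mathbb E_w(\Delta_\theta(x)-\lambda_x)_+\le\mathbb E_w|\Delta_\theta(x)-(m_b-m_x)|\le c_b+d_b+d_x.$$

Apply this with $b=b_j$ and sum over the exploring rounds. By (5), the first two terms contribute at most $S+O(\sqrt H)$. For the third term we use the entropy argument of [20]. By Pinsker's inequality [4], $2d_x(w_t)^2$ is at most the posterior mutual information between $\theta^*$ and the outcome of $x$. By the chain rule, the expected total information along the run is at most $\ln M$. Cauchy–Schwarz then gives $\mathbb E\sum_td_{x_t}(w_t)\le\sqrt{2H\ln M}$. Altogether,
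$$R_H\le2\,\mathbb Ea(z)+4S+O(\sqrt{DH}).\tag{6}$$

*Step 2: bounding $S$ by the loss of $z$.* At the end of stage $j$, the agent could recommend $b_j$ if $\tau_j=\infty$, and the greedy action at time $\tau_j$ otherwise. Thus
$$u_{j+1}\le\mathbb E[\Delta_{\theta^*}(b_j);\tau_j=\infty]+\mathbb E[U(w_{\tau_j});\tau_j<\infty].$$

If $\tau_j=\infty$, the counts grow by $\ell_j$ in total during the stage. A count that grows in round $t$ ends that round at or below $\Gamma(w_t^{b_j})^\top B_{j,x}w_t^{b_j}$. So the first term is at most $\mathbb Eg_j(z)/\ell_j$.

By Definition 2 and (5), the second term is at most
$$\mathbb E[W_j;\tau_j<\infty]+u_j/8+3n_j^{-1/2}.$$
On the event of Lemma 3 we have $W_j\le k_j(z)/\ell_j$. Off that event we have $W_j\le1$, and this happens with probability at most $1/H\le n_j^{-1/2}$. Therefore
$$\ell_ju_{j+1}\le\tfrac18\ell_ju_j+\mathbb E[g_j(z)+k_j(z)]+4D\sqrt{n_j}.$$
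Because $\ell_{j+1}=2\ell_j$, the left sides sum to at least $(S-D)/2$. Since $Dn_J\le H$, we obtain
$$\tfrac38S\le\sum_j\mathbb E[g_j(z)+k_j(z)]+O(\sqrt{DH}).\tag{7}$$

*Step 3: bounding the loss of $z^*$ on the same run.* The beliefs $w_t$ form a martingale under any policy. By Lemma 1,
$$\mathbb Ea(z^*)\le2\Gamma\sum_x\mathbb EF_x(\theta^*)\le2\Gamma(R^\circ+1).$$

Next, condition on the history at the start of stage $j$, and let $w$ be the belief at that time. If $c_{b_j}(w)=0$, then $g_j=0$ almost surely. Otherwise, reweight the conditional law by the density $\Delta_{\theta^*}(b_j)/c_{b_j}(w)$. Under the new law the posterior is $w_t^{b_j}$, so this process is a martingale. Lemma 1 and (2) bound the conditional expectation of $g_j(z^*)$, under the original law, by $4\Gamma n_jc_{b_j}(w)$. Hence
$$\mathbb Eg_j(z^*)\le4\Gamma n_ju_j=\ell_ju_j/8.$$

Finally, Lemma 2 gives $k_j(z^*)\le64\,\ell_j\,\mathbb E_{w_{\tau_j}}\varepsilon_j(\theta)$ when $\tau_j<\infty$. The tower property and (2) give $\sum_j\mathbb Ek_j(z^*)\le64DR^\circ$. Adding the three bounds,
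$$\mathbb Ef_\omega(z^*)\le S/8+O(DR^\circ+D).\tag{8}$$

By (7) and (8),
$$\mathbb E[f_\omega(z)-f_\omega(z^*)]\ge\mathbb Ea(z)+S/4-O(DR^\circ+\sqrt{DH}).$$
Multiply by 16 and compare with (6). ∎

### A.6 Proofs of Theorem 1 and Corollary 1

*Training.* Consider any sequence of $n$ convex $L$-Lipschitz losses on a compact convex set of diameter $\rho$. Projected online subgradient descent with step size $\rho/(L\sqrt n)$ has total loss at most $\rho L\sqrt n$ above that of any fixed point [24].

In our case the domain is a box of polynomial dimension and diameter. The losses $f_\omega$ have a polynomial Lipschitz constant because $\lambda_x\ge1/H$. Their subgradients are read off from the active terms in Definition 3.

At iteration $i$, draw a model from the prior, simulate Algorithm 1 with the current tables $z_i$, and take a subgradient step on the resulting loss $f_{\omega_i}$. After $\lceil\rho L\rceil^2$ iterations, the average of $f_{\omega_i}(z_i)-f_{\omega_i}(z^*)$ is at most one. Inverse-polynomial precision in the losses and iterates changes this bound by $O(1)$. Algorithm 1 itself uses only rational arithmetic.

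Let $\mathcal A_H$ be the policy that trains in this way and then runs Algorithm 1 with a uniformly random iterate. Applying Lemma 4 conditionally on each $z_i$ gives
$$r_H:=R_H(\mathcal A_H)=O\Big(\Lambda_HR^*_{\lceil2H/D\rceil}+\sqrt{\Lambda_HH}\Big).\tag{9}$$
For $H\le2D$, let $\mathcal A_H$ play any fixed action. Then (9) holds as well.

*Unknown horizon.* BKG proceeds in epochs $k=0,1,\dots$. In epoch $k$ it does the following.

1. It estimates $r_H$ for every power of two $H\le4^k$, by averaging the regret of independent simulations. By Hoeffding's inequality, $2^{O(k)}$ simulations make all errors at most one, except with probability $4^{-k}$.
2. It picks the largest such $H$ whose estimate is at most $2^k$. The choice $H=2^k$ always qualifies.
3. It runs a fresh copy of $\mathcal A_H$ for $H$ rounds, starting from the original prior.

Epoch $k$ lasts at least $2^k$ rounds, so BKG runs in polynomial time. The choice of $H$ is independent of $\theta^*$, so the epoch has expected regret at most $2^k+2$.

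Fix $T$, and let $H$ be the least power of two that is at least $T$. Let $k$ be the least integer with $2^k\ge\max\{r_H+1,\sqrt H\}$. Except with probability $4^{-k}\le1/T$, epoch $k$ lasts at least $T$ rounds. Therefore
$$R_T(\mathrm{BKG})\le1+\sum_{i\le k}(2^i+2)=O(r_H+\sqrt H).$$
We have $H<2T$, $\Lambda_T\le\Lambda_H\le\Lambda_T+1$ and $2H/D\le T/\Lambda_T$. So (9) proves Theorem 1. ∎

*Proof of Corollary 1.* Put $\beta':=\beta+\sqrt T$, and run Hedge [10] over $\Theta$. Given its distribution $q_i$ at iteration $i$, let $\pi_i$ be BKG for the prior proportional to $q_i/\beta'$. Simulate $\pi_i$ once under each $\theta$. Give $\theta$ a gain equal to the regret of that run divided by $\beta'(\theta)$.

The optimal Bayesian regret for this prior is at most the prior mean of $\beta$. So by Theorem 1, the expected $q_i$-average of the gains is $O(\Lambda_T)$. The gains lie in $[0,\sqrt T]$. After $O(T\ln M)$ iterations, the average gain of each $\theta$ exceeds the average gain of Hedge by at most one. Taking expectations shows that a uniformly random $\pi_i$ satisfies the claim. ∎

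### A.7 Proof of Theorem 2

*Part (a).* For some $c_0>0$, it is NP-hard to approximate set cover within $c_0\ln N$, where $N$ bounds the numbers of elements and sets [18]. Take an instance with $n$ elements and optimum $k$, and put $T:=N^6$.

There is a null model with prior mass $1/2$. The remaining mass is spread uniformly over the pairs $(e,i)$, where $e$ is an element and $1\le i\le T$. The actions are as follows.

- A safe action pays $1/2$.
- Needle $i$ pays one under the models $(e,i)$ and zero otherwise.
- Each set $s$ pays zero, and returns a report with probability $T^{-1/2}$. The report names the model if it is $(e,i)$ with $e\in s$, and says "no" otherwise.

Playing each set of an optimal cover until it reports identifies the model. Hence $R_T^*\le k\sqrt T$.

Suppose a policy has regret $R\le\rho(k+1)\sqrt T$, where $\rho=c\ln(MT)$. Simulate it under the null model. Let $V$ count the plays of actions other than the safe one, and let $\mathcal F$ be the family of sets that report. Then $\mathbb EV\le4R$ and $\mathbb E|\mathcal F|\le4R/\sqrt T\le8\rho k$.

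Suppose that $\mathcal F$ misses $e$ and that needle $i$ is never played. With the same randomness, the run under $(e,i)$ is then identical and has regret at least $T/2$. At least $T-V$ needles are never played, so
$$R\ge\mathbb E[T-V;\ \mathcal F\text{ is not a cover}]/(4n).$$
Thus $\mathcal F$ fails to be a cover with probability at most $4(n+1)R/T=o(1)$. With probability $1/2-o(1)$, it is a cover of size at most $16\rho k$. Since $\ln(MT)=O(\ln N)$, a small enough $c$ would give $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Part (b).* In red-blue set cover, one chooses sets that cover all blue elements and contain as few red elements as possible. For every fixed $\epsilon'>0$, this problem is NP-hard to approximate within $2^{(\log N)^{1-\epsilon'}}$, where $N$ is the number of sets. This holds even if each set has one blue and two red elements [1, 5]; see also [2, section 1.1].

Take such an instance with optimum $k\le2N$. Put
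$$T:=N^{2\lceil8/\epsilon\rceil},\qquad\eta:=N^6/\sqrt T,\qquad\gamma:=1/(16\sqrt T).$$
The actions are the sets and two further actions $o_1,o_2$. Rewards are Bernoulli with mean $1/2$ plus an offset. All offsets are zero except for the following.

- For each red element there is a model of mass $\alpha$, with offset $-\eta$ on the sets containing that element.
- For each blue element $e$ and each $i\in\{1,2\}$ there is a model $(e,i)$ of mass $\alpha/N^2$. It has offset $-i\eta$ on the sets containing $e$, and offset $\gamma$ on $o_i$.

Normalization gives $\alpha\ge1/(3N)$. Hence $\Phi:=\alpha/\eta\ge T^{1/2-\epsilon}$ for large $N$.

To bound $R_T^*$, test the sets of an optimal solution in turn. Use $m=O(\eta^{-2}\ln T)$ plays for each, which determines its offset with error probability at most $T^{-2}$. At the first nonzero offset $-i\eta$, switch to $o_i$ for good. If there is none, switch to $o_1$.

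When no test errs, each of the $k$ red models touched by the solution loses at most $m\eta$, and the other red models lose nothing. Each blue model loses at most $2m\eta+Nm\gamma\le3m\eta$. So $R_T^*=O(k\Phi\ln T)$. A policy as in (b) therefore has regret $R=O(\rho k\Phi\ln T)$, where $\rho=2^{(\ln MT)^{1-\epsilon}}=N^{o(1)}$.

Simulate this policy with all offsets zero, and call the law $\mathbb Q$. Let $m_0:=\lfloor2^{-10}\eta^{-2}\rfloor$. For an element $e$, let $V_e$ be the number of plays of sets containing $e$, capped at $m_0$. We apply Lemma 5 with $\sigma$ equal to the round in which this cap is reached, or $T$ if it is not reached. An offset $u$ has squared Hellinger distance at most $2u^2$ from offset zero.

Let $e$ be blue, and suppose that $\mathbb Q(V_e<m_0)\ge1/2$. For some $i$, the event that $V_e<m_0$ and $o_i$ is played at most $T/2$ times has $\mathbb Q$-probability at least $1/4$. Under $(e,i)$, its probability is at least
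$$\tfrac14\Big(\tfrac14-8(8\eta^2m_0+2\gamma^2T)\Big)\ge\tfrac1{32}.$$
This forces $R\ge\alpha\gamma T/(64N^2)=\Phi N^4/1024$, which is impossible for large $N$. So each blue element has $V_e=m_0$ with probability at least $1/2$.

Let $e$ be red. Under its model, the expectation of $V_e$ is at least
$$\tfrac14\big(1-16\eta^2m_0\big)\mathbb E_{\mathbb Q}V_e\ge\tfrac18\mathbb E_{\mathbb Q}V_e.$$
Hence $\sum_{e\text{ red}}\mathbb E_{\mathbb Q}V_e\le8R/(\alpha\eta)$.

For each blue $e$ with $V_e=m_0$, choose uniformly one of the first $m_0$ plays of sets containing $e$, and keep that set. Each play is chosen with probability at most $1/m_0$. So a red element $e$ is touched with probability at most $V_e/m_0$. The expected number of red elements touched is $O(R/\Phi)=O(\rho k\ln T)$.

Repeat the simulation and selection $O(\ln N)$ times, and take the union. With constant probability, the result covers all blue elements and touches $O(\rho k\ln T\ln N)$ red elements. For large $N$ this approximation ratio is below $2^{(\log N)^{1-\epsilon/2}}$, which would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

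### A.8 Proof of Proposition 1

Put $p:=T^{-1/4}$, $q:=T^{-1/2}$ and $q_0:=9\ln T/T$, rounded to nearby rationals. A model is a pair $(s,j)$ with independent coordinates. The index $s$ is uniform on $\{1,2\}$. The index $j$ is zero with probability $1-p$, and is otherwise uniform on $\{1,\dots,T\}$. The actions are as follows.

- Safe action $i\in\{1,2\}$ pays $1/2$ with probability $1-q_0$, and otherwise pays $\mathbf 1\{i=s\}$.
- Needle $i\in\{1,\dots,T\}$ pays $\mathbf 1\{i=j\}$.
- A test pays zero and reveals $j$ with probability $q$.

One policy tests until $j$ is revealed, and then plays needle $j$ if $j\ne0$ and a safe action otherwise. This gives $R_T^*\le1/q+q_0T=O(\sqrt T)$.

At the prior, a safe action has $p/2\le c_x\le p$ and $\iota_x\ge q_0(1-p)\ln2\ge q_0/2$. Every other action has $c_x\ge1/2$ and $\iota_x\le qp\ln(eT/p)\le2qp\ln T$. These bounds hold for both versions of $\iota_x$.

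The safe actions therefore strictly minimize both $c_x$ and $c_x/\iota_x$. The IDS objective is the expected cost times the ratio of expected cost to expected information, so IDS plays only safe actions at the prior. The belief does not change as long as they pay $1/2$. Within the horizon this lasts at least $1/(2q_0)$ rounds in expectation. Hence the regret of IDS is at least $p/(4q_0)=\Omega(T^{3/4}/\ln T)$. ∎
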